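# Contextual Combinatorial Bandits with Volatile Arms and an Unknown Submodular Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits in which new arms arrive in every round and the learner selects $B$ of them for a monotone submodular reward. Existing nonparametric algorithms are told how the selected arms interact. We ask what it costs to learn this from the noisy total reward alone. With $D$-dimensional contexts and Hölder exponent $\alpha$, the unknown function has $BD$ variables, and known methods pay for all of them. We show that the regret exponent need not depend on the budget if arms arriving together are independent or boundedly dependent. The minimax $(1-1/e)$-regret is $\Theta(T^{\frac{\alpha+D}{2\alpha+D}})$, the rate for selecting a single arm. For $(1-\varepsilon)$-regret, $D$ is replaced by an effective dimension of order exactly $D\min\{B,\varepsilon^{-2}\}$. The upper bounds follow from a new regularity theorem: up to an arbitrarily small mean error, boundedly many labels on $k$-tuples determine a monotone submodular function on $B$-tuples within a factor $1-\sqrt{2/(k+1)}$. The results are statistical. Our algorithm is not computationally efficient, and its leading constant is not explicit.

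## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner must discover good actions while collecting their rewards. When each arm carries a context, experience with one arm informs the learner about similar ones. This is essential when arms are *volatile*, as crowdsourcing workers and news items are, because an arm may never return.

Such applications usually require several arms at once, and the selected arms may be redundant. Chen, Xu and Lu [1] combined contexts, volatile arms and submodular rewards in the CC-MAB framework. They obtained $(1-1/e)$-regret $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. Their learner is shown the reward function in each round, so it learns only the qualities of individual arms.

Redundancy, however, is often what a platform knows least about. If it must be learned, the unknown object is a function of $B$ contexts. Write
$$\gamma(k)=\frac{\alpha+kD}{2\alpha+kD}.$$
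Treating a selected set as one point of $[0,1]^{BD}$ gives regret $\tilde O(T^{\gamma(B)})$ [4], which is nearly linear for large budgets. Submodularity does not make the function easier to estimate. For example, $\min\{|S|,B\}$ remains monotone and submodular when lowered by $1/2$ on an arbitrary family of $B$-sets.

In this paper, we show that submodularity nevertheless makes it much easier to act well. Our contributions are as follows. (i) We prove a regularity theorem showing that interactions among more than $k$ arms affect the reward by a relative amount $O(k^{-1/2})$, whatever the budget. (ii) We use it to obtain $(1-1/e)$-regret $O(T^{\gamma(1)})$ and $(1-\varepsilon)$-regret $O(T^{\gamma(\lfloor 2/\varepsilon^2\rfloor)})$. (iii) We prove lower bounds that complete the following table, in which effective dimension $kD$ means regret exponent $\gamma(k)$.

| Fraction of the optimum | Arms within a round | Effective dimension |
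|---|---|---|
| $1-1/e$ | boundedly dependent | exactly $D$ |
| above $1-(1-1/B)^B$ | boundedly dependent | at least $2D$ |
| $1-\varepsilon$ | boundedly dependent | $\Theta(D\min\{B,\varepsilon^{-2}\})$ |
| $1-1/e$ | arbitrarily dependent | $\Theta(BD)$ |

### 1.1 Difference from Existing Frameworks

***Volatile bandit and sleeping bandit***: Nika, Elahi and Tekin [2] improved the rate of [1] by adaptive discretization. For $\alpha=1$, their worst-case exponent is arbitrarily close to $\gamma(1)$. They later treated Gaussian process models [3]. These works allow arbitrary arrivals, but need a known reward function and feedback on each selected arm. We attain $\gamma(1)$ with neither, under a condition on the arrivals. Neu and Valko [5] study random availability with linear losses.

***Submodular bandit***: An unknown submodular reward can be optimized to ratio $1-1/e$ on a fixed arm set [6, 7], where it suffices to compete with one set. With volatile arms, the best set changes in every round. Contextual results assume kernel structure [8] or reduce to regression over the reward class [9]. By the example above, regression over our class has dimension $BD$.

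***Structure of submodular functions***: On the Boolean cube, submodular functions are close in mean square to polynomials of degree $O(\varepsilon^{-2})$ [10]. Monotone ones are multiplicatively close to juntas, whose size grows as the failure probability falls [11]. Our learner compares $\binom MB$ sets when $M$ arms arrive, so it needs failure probability far below $1/\binom MB$. The essential feature of our theorem is that $k$ does not depend on this probability. Chernikov and Towsner [12] approximate hypergraphs of bounded $\mathrm{VC}_k$-dimension by $k$-ary structure. The example above rules out arbitrarily accurate approximation of that kind here, and we determine the order of the best possible multiplicative error.

Section 2 states the problem. Section 3 presents the algorithm and upper bounds, Section 4 the lower bounds, and Section 5 concludes. Proofs are in the supplementary material.

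## 2 Preliminaries and Problem Formulation

Fix integers $M\ge B\ge2$ and let $\mathcal X=[0,1]^D$. A *reward function* $u$ assigns a value to every finite multiset of contexts. It satisfies $u(\emptyset)=0$ and
$$0\le u(S'+x)-u(S')\le u(S+x)-u(S)\le1\qquad(S\subseteq S').$$
The learner does not know $u$.

In round $t\le T$, arms $1,\dots,M^t$ arrive, where $B\le M^t\le M$. The learner sees their contexts $x^t_1,\dots,x^t_{M^t}$ and selects a set $\mathcal S^t$ of at most $B$ arms. It observes only
$$y^t=u(x^t_{\mathcal S^t})+\xi^t,$$
where $|\xi^t|\le1$ and $\xi^t$ has conditional mean zero. For $\rho\in(0,1]$, the $\rho$-regret is
$$R_\rho(T)=\mathbb E\sum_{t=1}^T\Big[\rho\max_{|\mathcal S|\le B}u(x^t_{\mathcal S})-u(x^t_{\mathcal S^t})\Big].$$
The benchmark of [1] is $\rho=1-1/e$. Unlike [1], we require the relations between arms to be determined by their contexts.

## 3 Contextual Combinatorial MAB with an Unknown Reward Function

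Estimating $u$ is too expensive, so we compete with a small class of selection rules instead.

### 3.1 Algorithm Structure

The algorithm, CC-Label, takes an order $k\in[B]=\{1,\dots,B\}$. As in [1], we divide $\mathcal X$ into $n=h_T^D$ equal hypercubes. Let $V$ be the set of their centers. Each context is replaced by its center.

A *labeling* is a map $\lambda:V^k\to[q]$. The *pattern* of $v\in V^B$ is the list $(\lambda(v_I))_{I\subseteq[B],|I|=k}$, where subtuples are read in increasing order of index. A *$(k,q)$-score* is a function $V^B\to[0,B]$ that depends only on the pattern under some labeling.

Let $L$ be the Hölder constant below, and put $\delta_T=Lh_T^{-\alpha}$. A policy in the class $\Pi_q$ consists of:

- a labeling and a ranking of all possible patterns;
- a set $V^+\subseteq V$, intended to hold the exceptionally valuable centers;
- a function $w:V\to\delta_T\mathbb Z\cap[0,1]$ that changes by at most $\delta_T$ between hypercubes sharing a facet.

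If some arrival lies in $V^+$, the policy selects an arm maximizing $w$ and the first $B-1$ other arms. Otherwise it selects a $B$-set with the highest-ranked pattern. Ties are broken in a fixed way.

---
**Algorithm 1** CC-Label

1. **Input:** $T$, $k$, $h_T$, $\delta_T$, learning rate $\tau$.
2. **Initialization:** for $q=1,\dots,T$, give each $\pi\in\Pi_q$ weight $W_\pi=2^{-q}/|\Pi_q|$.
3. **For** $t=1,\dots,T$:
   - Observe the contexts and draw a policy with probability proportional to its weight.
   - Play its choice $\mathcal S^t$ and observe $y^t$. Let $p^t$ be the total probability of playing this set.
   - Multiply the weight of each policy that chose $\mathcal S^t$ by $\exp\big(-\tau\frac{B+1-y^t}{(B+2)p^t}\big)$.
---

The update is that of EXP4 [13]. The main work is to show that one of these policies is good.

### 3.2 Parameter Design and Regret Analysis

**Assumption 1** (Hölder Condition). *For some $L>0$ and $\alpha\in(0,1]$, all $S,x,x'$ satisfy*
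$$|u(S+x)-u(S+x')|\le L\|x-x'\|^\alpha .$$

One example is the expected Dixit–Stiglitz reward $\mathbb E(\sum_{x\in S}r(x)^p)^{1/p}$ used in [1], provided that $r(x)\in[0,1]$ and $\mathbb E|r(x)-r(x')|\le L\|x-x'\|^\alpha$. The exponent $p\geq1$ may be unknown, and the qualities $r(x)$ may be correlated.

**Assumption 2** (Bounded Dependence). *There are a probability measure $\nu$ on $\mathcal X$ and $\kappa\ge1$ with the following property. Conditionally on the past and on $M^t$, the joint law of any $B$ arriving contexts is at most $\kappa\nu^B$, and the law of $x_1^t$ is at least $\nu/\kappa$.*

Independent draws from any fixed distribution satisfy this with $\kappa=1$. It also holds for any adaptively chosen joint density bounded above and below by positive constants. The learner needs neither $\nu$ nor $\kappa$.

Lemma 3 defines a constant $\rho^*=\rho^*(B)>1-1/e$. Put
$$\rho_k=\max\Big\{\rho^*,\ 1-\sqrt{\tfrac2{k+1}}\Big\}\quad(k<B),\qquad\rho_B=1.$$

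**Theorem 1** (Regularity of Submodular Functions). *For every $B$, $k\in[B]$ and $\eta>0$, there is an integer $q$ with the following property. For every finite set $V$, distribution $\nu$ on $V$, and reward function $u$ on multisets from $V$, some $(k,q)$-score $g$ satisfies*
$$\mathbb E_{v\sim\nu^B}\ \operatorname{dist}\big(g(v),\,[\rho_ku(v),\,u(v)]\big)\le\eta .$$

*Proof.* See Appendix A. □

No smoothness is assumed here, and $q$ does not depend on $|V|$. Increasing $B$ or decreasing $\eta$ requires more labels, but not longer tuples.

**Theorem 2** (Regret Upper Bound). *Let $0<\rho<\rho_k$. Run CC-Label with $h_T=\lceil T^{1/(2\alpha+kD)}\rceil$ and $\tau=\sqrt{n^k/T}$. Under Assumptions 1 and 2,*
$$R_\rho(T)\le C\,T^{\frac{\alpha+kD}{2\alpha+kD}},$$
*where $C$ depends only on $B,M,k,\rho,\kappa,L,\alpha,D$. In particular, $k=1$ suffices for $\rho=1-1/e$, and $k=\min\{B,\lfloor2/\varepsilon^2\rfloor\}$ suffices for $\rho=1-\varepsilon$.*

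*Proof.* See Appendix B. □

Exceeding $1-1/e$ is consistent with the query lower bound of Nemhauser and Wolsey [14]. Here $M$ is fixed, and the search among $\binom MB$ sets is paid for in $C$. The exponent measures the cost of generalizing to new arms.

### 3.3 Complexity Analysis

For fixed $q$, a policy has a description of $O(n^k)$ bits, which is sublinear in $T$. CC-Label maintains a weight for every policy, so its time and memory are exponential. The number of labels in Theorem 1 comes from a compactness argument, and we give no explicit bound on it or on $C$.

## 4 Lower Bounds

**Theorem 3** (Regret Lower Bounds). *Fix $B,L,\alpha,D$ and $\rho\in(0,1]$. In each case below there are $M$ and $c>0$ such that, for all large $T$, every algorithm has $R_\rho(T)\ge cT^{\gamma(k)}$ on some instance satisfying Assumption 1.*

*(a) $k=1$.*

*(b) $k=2$ and $\rho>1-(1-1/B)^B$.*

*(c) $k$ is an integer with $1\le k\le B/2$, and $\rho\ge1-1/(46\sqrt k)$.*

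*(d) $k=2\lceil\rho B\rceil-B-1\ge1$, and Assumption 2 is dropped.*

*In (a)–(c), all contexts are independent draws from one known distribution. In (d), the rounds are i.i.d., but arms within a round are dependent.*

*Proof.* See Appendix C. □

The instances use additive noise whose size does not shrink with the reward.

Let $k^*(\rho,B)$ be the infimum of the real $k\ge0$ for which the minimax $\rho$-regret under Assumptions 1 and 2 is $O(T^{\gamma(k)})$ for every fixed $M$ and $\kappa$. Theorems 2 and 3 give the following characterization.

**Corollary 1.** *If $0<\rho\le1-1/e$, then $k^*(\rho,B)=1$. If $\rho>1-(1-1/B)^B$, then $k^*(\rho,B)\ge2$. For all $B\ge2$ and $\varepsilon\in(0,1)$,*
$$k^*(1-\varepsilon,B)=\Theta\big(\min\{B,\varepsilon^{-2}\}\big),$$
*with absolute implied constants.*

The ratio $1-1/e$ was adopted in [1] for computational reasons. Corollary 1 gives it a statistical meaning: it is the largest ratio attainable at the single-arm rate for every budget.

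## 5 Conclusion

We determined the cost of learning diminishing returns from volatile arms, exactly at ratio $1-1/e$ and up to a constant factor in the effective dimension at higher ratios. Under bounded dependence, this dimension is governed by the desired accuracy and stays bounded as the budget grows. Under arbitrary dependence it grows linearly with the budget. It remains open to find practical constants and to decide which of these rates can be attained efficiently.

---

# Supplementary Material

## A Proof of Theorem 1

We call a set function $f$ a *polymatroid* if it is monotone and submodular, $f(\emptyset)=0$, and singletons have value at most 1. We use two standard consequences of submodularity. First,
$$f(Q\cup X)\le f(Q)+\sum_{i\in X}\big[f(Q+i)-f(Q)\big].\tag{1}$$
Second, a uniformly random $j$-subset of $[B]$ has expected value at least $(j/B)f([B])$.

We will pass to a limit in which the interactions of different subsets are coded by independent variables. We then show that changing all variables of order above $k$ has little effect on the value.

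Let $\phi$ be a random polymatroid on the finite subsets of $\mathbb Z$. Assume it is *exchangeable*: its law is invariant under injective relabelings. Call the nonpositive integers *anchors*, and denote their set by $\mathbb A$. For a finite set $J$ of positive integers, define the array
$$Z_J=\big(\phi(I\cup K):\ I\subseteq J,\ K\subset\mathbb A\text{ finite}\big).$$
Subsets of $J$ are always indexed through the increasing enumeration of $J$.

The first lemma is a form of the Aldous–Hoover representation. We include the standard proof [15, 16] because we need its construction.

**Lemma 1** (Representation). *There are measurable maps $\Phi_0,\dots,\Phi_{2B}$ such that, for independent uniform variables $U_I\in[0,1]$, the family $\big(\Phi_{|J|}((U_I)_{I\subseteq J})\big)_{J\subseteq[2B]}$ has the law of $(Z_J)_{J\subseteq[2B]}$. In this representation, $Z_J$ is a function of $(Z_I)_{I\subsetneq J}$ and $U_J$.*

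*Proof.* Fix $J\ne\emptyset$. Let $\mathcal G$ be the $\sigma$-field generated by $(Z_I)_{I\subsetneq J}$. Let $\mathcal G'\supseteq\mathcal G$ be generated by all $\phi(S)$ with $J\not\subseteq S$.

Let $Y$ be a bounded function of finitely many entries of $Z_J$. Choose a bijection $J\cup\mathbb A\to\mathbb Z$ that fixes every element of $J$ and every anchor used by $Y$. It preserves the law, fixes $Y$, and carries the generators of $\mathcal G$ to those of $\mathcal G'$. Thus $\mathbb E[Y|\mathcal G]$ and $\mathbb E[Y|\mathcal G']$ have the same $L^2$ norm. The first is a projection of the second, so they are equal.

Consequently, the law of $Z_J$ given $\mathcal G'$ is a probability kernel applied to $(Z_I)_{I\subsetneq J}$. By exchangeability, the kernel depends only on $|J|$. Generate $Z_\emptyset$ from $U_\emptyset$. Then generate the other arrays in order of increasing $|J|$, realizing each kernel with the fresh variable $U_J$. All arrays preceding $Z_J$ are $\mathcal G'$-measurable, so this gives the correct joint law. □

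For $\omega=(\omega_J)_{J\subseteq[B]}$, let $f_\omega(S)$ be the entry of $\Phi_{|S|}((\omega_J)_{J\subseteq S})$ that represents $\phi(S)$. This value depends only on the coordinates $J\subseteq S$, and $f_\omega$ is a polymatroid for almost every $\omega$. The same notation and facts apply on $[2B]$.

A *mixture* of $\omega$ and $\omega'$ is a point $\chi$ with $\chi_J\in\{\omega_J,\omega'_J\}$ for every $J$. The next lemma is the main step.

**Lemma 2** (Interactions of High Order). *Suppose that $\omega_J=\omega'_J$ whenever $|J|\le k$, and that $f_\chi$ is a polymatroid for every mixture $\chi$. Then*
$$f_\omega([B])\ge\Big(1-\sqrt{\tfrac2{k+1}}\Big)f_{\omega'}([B]).$$

*Proof.* Let $s=\lfloor B/(k+1)\rfloor+1$. At most $k$ disjoint groups of size $s$ fit in $[B]$.

Given disjoint groups $X_1,\dots,X_j$, define the mixture $\chi_j$ as follows. It uses $\omega'_J$ if $J$ contains two elements of a single group, and $\omega_J$ otherwise. For $js+a\le B$, put
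$$\psi(j,a)=\mathbb E\,f_{\chi_j}(X_1\cup\dots\cup X_j\cup W),$$
where $X_1,\dots,X_j,W$ are uniformly random disjoint subsets of $[B]$ with $|X_l|=s$ and $|W|=a$.

We have $\psi(0,B)=f_\omega([B])$. At the other extreme, $j\le k$, so any set of more than $k$ elements of $X_1\cup\dots\cup X_j$ contains two from one group. Hence $\chi_j$ agrees with $\omega'$ on all subsets of this union, and
$$\psi(j,0)\ge\frac{js}{B}f_{\omega'}([B]).\tag{2}$$

Monotonicity gives $\psi(j,a)\ge\psi(j,a-1)$. Suppose also that $(j+1)s+a-1\le B$. Take $|W|=a-1$ and $Q=X_1\cup\dots\cup X_j\cup W$. For each $i\in X_{j+1}$, the mixtures $\chi_j$ and $\chi_{j+1}$ agree on all subsets of $Q+i$. Applying (1) to $f_{\chi_{j+1}}$ and averaging gives
$$\psi(j+1,a-1)\le\psi(j,a-1)+s\big[\psi(j,a)-\psi(j,a-1)\big].$$
Equivalently,
$$\psi(j,a)\ge\Big(1-\frac1s\Big)\psi(j,a-1)+\frac1s\,\psi(j+1,a-1).\tag{3}$$

Run a Markov chain for $B$ steps from $(j,a)=(0,B)$, and write $d=B-js-a$. Every step decreases $a$ by one. If $d\ge s-1$, the step also increases $j$ by one with probability $1/s$. By (3) and monotonicity, the expectation of $\psi$ never increases.

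When $d\ge s-1$, the increment of $d$ has mean zero and variance $s-1$. Otherwise $d^2$ increases by $2d+1\le2(s-1)$. Initially $d=0$, so at the end
$$\mathbb E d^2\le2(s-1)B\le\frac{2B^2}{k+1}.$$
The final state has $a=0$. Therefore (2) gives $f_\omega([B])\ge(1-\mathbb Ed/B)f_{\omega'}([B])$, and $\mathbb Ed\le\sqrt{\mathbb Ed^2}$ finishes the proof. □

For $k=1$ this bound is vacuous. We instead duplicate the elements to obtain the differential inequality familiar from continuous greedy [17].

**Lemma 3** (Order One). *Let $\rho^*$ be the infimum of $F(1)$ over polynomials $F$ of degree at most $B$ with $F(0)=0$ and $F+F'\ge1$ on $[0,1]$. Then $1-1/e<\rho^*\le1$. Moreover, there is a set $\Omega$ of full measure such that any $\omega,\omega'\in\Omega$ agreeing on all $|J|\le1$ satisfy*
$$f_\omega([B])\ge\rho^*f_{\omega'}([B]).$$

*Proof.* The choice $F(z)=z$ gives $\rho^*\le1$. Every admissible $F$ satisfies
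$$F(1)-(1-1/e)=\int_0^1e^{z-1}\,|F(z)+F'(z)-1|\,dz .$$
The functions $F+F'$ with $\deg F\le B$ and $F(0)=0$ form a finite-dimensional space. It excludes the constant 1, because $1-e^{-z}$ is not a polynomial. Its distance from 1 in this weighted $L^1$ norm is therefore positive, so $\rho^*>1-1/e$.

Let $\Omega$ consist of the interior points $\omega$ such that $f_\omega$ is a polymatroid and, for every $S$, $(\omega_J)_{J\subseteq S}$ is a Lebesgue point of $f_\cdot(S)$. By the Lebesgue differentiation theorem, $\Omega$ has full measure.

Write the elements of $[2B]$ as $1<1'<\dots<B<B'$, and let $p$ erase primes. For $J\subseteq[2B]$, draw $U_J$ independently and uniformly from an interval of small radius $\delta$. Center this interval at $\omega'_{p(J)}$ if all elements of $J$ are primed, and at $\omega_{p(J)}$ otherwise.

The law of $U$ is absolutely continuous, so $f_U$ is almost surely a polymatroid. For every set $R$ of unprimed elements, monotonicity and submodularity give
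$$f_U(\{1',\dots,B'\})\le f_U(R)+\sum_{i=1}^B\big[f_U(R-i+i')-f_U(R-i)\big].$$
On each set appearing here, $p$ is injective and preserves order. Each set on the right has at most one primed element, and $\omega,\omega'$ agree on $|J|\le1$. Thus every coordinate used on the right is centered at the corresponding coordinate of $\omega$.

As $\delta\to0$, all terms converge in probability by the Lebesgue point property. Hence
$$f_{\omega'}([B])\le f_\omega(R)+\sum_{i=1}^B\big[f_\omega(R+i)-f_\omega(R-i)\big].$$
Include each element in $R$ independently with probability $z$, and let $F(z)=\mathbb Ef_\omega(R)$. Averaging gives $f_{\omega'}([B])\le F(z)+F'(z)$. Since $\deg F\le B$, $F(0)=0$ and $F(1)=f_\omega([B])$, the claim follows. □

*Proof of Theorem 1.* Suppose the theorem fails for some $B,k,\eta$. For each $q$, choose $(V_q,\nu_q,u_q)$ admitting no suitable $(k,q)$-score. Draw $(v_i)_{i\in\mathbb Z}$ independently from $\nu_q$, and put $\phi_q(S)=u_q(v_S)$. Polymatroids on the finite subsets of $\mathbb Z$ form a compact metrizable space in the product topology. A subsequence of $(\phi_q)$ therefore converges in law to an exchangeable random polymatroid $\phi$.

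Apply Lemma 1 to $\phi$. Draw uniform points $\omega,\omega'$ that share the coordinates $|J|\le k$ and are otherwise independent. Each of their finitely many mixtures is uniform, so Lemmas 2 and 3 apply almost surely. They give
$$f_\omega([B])\ge\rho_kf_{\omega'}([B]).\tag{4}$$
For $k=B$, this holds because $\omega=\omega'$.

Let $\mathbf Z=(Z_I)_{I\subseteq[B],\,|I|\le k}$. The arrays for larger subsets of $[B]$ are generated from $\mathbf Z$ and fresh uniform variables. Thus the two values in (4) are conditionally independent draws from the law of $\phi([B])$ given $\mathbf Z$. Let $\Gamma(\mathbf Z)$ be the least point of the support of this law. Then (4) implies
$$\rho_k\phi([B])\le\Gamma(\mathbf Z)\le\phi([B])\quad\text{almost surely}.$$

Approximate $\Gamma$ within $\eta/4$ in $L^1$ by a continuous $[0,B]$-valued function $\Gamma_0$ of finitely many entries of $\mathbf Z$. These entries use a finite set $K_0$ of anchors. Weak convergence gives, for large $q$ in the subsequence,
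$$\mathbb E\operatorname{dist}\big(\Gamma_0,\,[\rho_k\phi_q([B]),\phi_q([B])]\big)\le\eta/2,$$
where $\Gamma_0$ is now evaluated on $\phi_q$. Fix values of $(v_i)_{i\in K_0}$ for which the conditional expectation is also at most $\eta/2$.

By uniform continuity, there is a finite grid, independent of $q$, such that rounding the entries to it changes $\Gamma_0$ by at most $\eta/2$. Label $z\in V_q^k$ by the rounded list
$$\big(u_q(z_I+v_K):\ I\subseteq[k],\ K\subseteq K_0\big).$$
The number of labels is bounded by some $q_0$ independent of $q$. Each entry used by $\Gamma_0$ involves at most $k$ of $v_1,\dots,v_B$, so its rounded value is determined by their pattern. We have built a $(k,q_0)$-score with error at most $\eta$. For $q\ge q_0$, this is a contradiction. □

## B Proof of Theorem 2

Write $N=\binom MB$. Constants in $O(\cdot)$ may depend on the parameters listed in the theorem.

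**Lemma 4** (A Good Policy). *There is $q=q(B,M,k,\rho,\kappa)$ such that some $\pi\in\Pi_q$ satisfies, in every round,*
$$\mathbb E\Big[\rho\max_{|\mathcal S|\le B}u(x^t_{\mathcal S})-u(x^t_{\pi})\Big]=O(h_T^{-\alpha}),$$
*where $x^t_\pi$ denotes the contexts selected by $\pi$.*

*Proof.* Replacing contexts by centers changes each reward by at most $BLD^{\alpha/2}h_T^{-\alpha}$. We may therefore work with the centers $v_1,\dots,v_{M^t}$ and the image of $\nu$ on $V$, still denoted by $\nu$. Let $\mathrm{OPT}$ be the best value of $B$ arriving centers.

Put $\mu=\mathbb E_{v\sim\nu}u(v)$. If $\mu=0$, all rewards of centers vanish almost surely, so assume $\mu>0$. Assumption 2 gives $\mathbb E\,\mathrm{OPT}\ge\mu/\kappa$. Set
$$\Lambda=\frac{\kappa^2(N+M^2)}{\rho_k-\rho},\qquad V^+=\{v:u(v)>\Lambda\mu\},\qquad w(v)=\delta_T\lfloor u(v)/\delta_T\rfloor.$$
Then $\nu(V^+)\le1/\Lambda$, and $w$ is admissible by Assumption 1.

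The function $u'(S)=u(S\setminus V^+)/(\Lambda\mu)$ is a reward function. Apply Theorem 1 to $u'$ with $\eta=\Lambda^{-2}$, and rank the patterns by the resulting score $g$. This defines $\pi$. Let $\hat S$ be its selection, and let $S^*$ be an optimal selection of $B$ centers.

If no arrival lies in $V^+$, then $g(\hat S)\ge g(S^*)$, so
$$\rho_ku'(S^*)-u'(\hat S)\le(\rho_ku'-g)^+(S^*)+(g-u')^+(\hat S).$$
The right side is at most the sum of $\operatorname{dist}(g,[\rho_ku',u'])$ over all $B$-sets of arrivals. This case therefore contributes at most $\Lambda\mu\cdot N\kappa\eta=N\kappa\mu/\Lambda$ to $\mathbb E[\rho_k\mathrm{OPT}-u(\hat S)]$.

Otherwise the best single arrival lies in $V^+$, and $\pi$ selects an arm within $\delta_T$ of its value. Subadditivity gives
$$\mathrm{OPT}-u(\hat S)\le\delta_T+\sum_{i\ne j}\mathbf 1\{v_i\in V^+\}\,u(v_j).$$
By Assumption 2, this case contributes at most $\delta_T+M^2\kappa\mu/\Lambda$.

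Combining the two cases,
$$\mathbb E[\rho_k\mathrm{OPT}-u(\hat S)]\le\delta_T+(\rho_k-\rho)\frac\mu\kappa\le\delta_T+(\rho_k-\rho)\,\mathbb E\,\mathrm{OPT}.$$
Rearranging proves the lemma. □

*Proof of Theorem 2.* Take $q$ and $\pi$ from Lemma 4. Horizons $T<q$ are absorbed in $C$.

There are $q^{n^k}$ labelings, $O(1)$ rankings and $2^n$ choices of $V^+$. Following a spanning tree of the grid shows that there are at most $(1+1/\delta_T)3^n$ choices of $w$. Thus the initial weight satisfies $\ln(1/W_\pi)=O(n^k)$.

Let $P_t$ be the distribution over policies in round $t$. Let $\hat\ell_t(\pi')$ equal $\frac{B+1-y^t}{(B+2)p^t}$ if $\pi'$ chose $\mathcal S^t$, and zero otherwise. These losses are nonnegative, and the initial weights sum to at most 1. The usual exponential-weights inequality gives
$$\sum_t\langle P_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\pi)\le\frac{\ln(1/W_\pi)}\tau+\frac\tau2\sum_t\langle P_t,\hat\ell_t^{\,2}\rangle .$$
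Given the past and the current contexts, $\hat\ell_t(\pi')$ has mean $(B+1-u(x^t_{\pi'}))/(B+2)$, and $\langle P_t,\hat\ell_t^{\,2}\rangle$ has mean at most $N$. Taking expectations and adding Lemma 4 yields
$$R_\rho(T)=O\big(n^k/\tau+\tau T+Th_T^{-\alpha}\big)=O(T^{\gamma(k)}).\qquad\square$$

## C Proof of Theorem 3

We first reduce the theorem to constructing polymatroids with many independent hidden parameters.

**Lemma 5** (Reduction). *Fix $M,k,b_0$ and $C_0,c_0>0$. Suppose that for every large $n$ there are independent finite-valued variables $\beta=(\beta_e)_{e\in\mathcal E}$ with $\mathcal E$ finite, polymatroids $f_\beta$ on $[n]$, and a random list $A\in[n]^M$ independent of $\beta$, such that:*

1. *On subsets of $A$, $f_\beta$ depends only on the coordinates in a set $E(A)$, and $\Pr(e\in E(A))\le C_0n^{-k}$ for every $e$.*
2. *$\mathbb E_\beta f_\beta(S)\le b_0$ for every possible $A$ and every fixed $S\subseteq A$ with $|S|\le B$.*
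3. *$\rho\,\mathbb E\max_{S\subseteq A,|S|\le B}f_\beta(S)\ge b_0+c_0$.*

*Then the minimax $\rho$-regret is $\Omega(T^{\gamma(k)})$ on instances satisfying Assumption 1 whose arrivals are independent copies of $A$.*

*Proof.* Let $h=\lceil T^{1/(2\alpha+kD)}\rceil$ and $n=h^D$. Identify $[n]$ with the hypercube centers. Put $\Delta=c_1h^{-\alpha}$, where $c_1\le\min\{L/2,1/(2B)\}$ is a small constant.

Each context $x$ in a multiset independently *activates* center $v$ with probability $\theta_v(x)=(1-2h\|x-v\|)^+$. At most one of these probabilities is nonzero. Define $u$ as $\Delta$ times the expected $f_\beta$-value of the activated set. This is a reward function, and it equals $\Delta f_\beta$ on sets of centers.

The marginal value of $x$ has the form $\max_v m_v\theta_v(x)$ with $m_v\in[0,\Delta]$. Between $x$ and $x'$ it changes by at most
$$\Delta\min\{1,2h\|x-x'\|\}\le2c_1\|x-x'\|^\alpha.$$
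So Assumption 1 holds. Let $y^t\in\{-\frac12,\frac12\}$ have the required mean.

Let $\mathcal F$ be the history before a given round, including the learner's random seed. Each observation has conditional relative entropy at most $4B^2\Delta^2$ from a fair coin. The mutual information therefore satisfies
$$I(\beta;\mathcal F)\le4B^2\Delta^2T\le4B^2c_1^2n^k.$$
Order $\mathcal E$. Independence of the coordinates and the chain rule give, for each fixed $E\subseteq\mathcal E$,
$$I(\beta_E;\mathcal F)\le\sum_{e\in E}I(\beta_e;\mathcal F\mid\beta_{<e}).$$
The current arrival $A$ is independent of $(\beta,\mathcal F)$. By condition 1, averaging over $E=E(A)$ bounds this information by $4C_0B^2c_1^2$.

If $\beta_{E(A)}$ were independent of $\mathcal F$ given $A$, condition 2 would bound the learner's expected reward by $\Delta b_0$. Pinsker's and Jensen's inequalities therefore bound its actual expected reward by $\Delta(b_0+\sqrt{2C_0}B^2c_1)$. For small $c_1$, condition 3 shows that the regret averaged over $\beta$ is at least $c_0\Delta T/2=\Omega(T^{\gamma(k)})$. □

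Parts (a)–(c) hide a $k$-uniform hypergraph $H$. A *clique* is a set all of whose $k$-subsets are edges.

**Lemma 6** (Hypergraph Families). *Suppose that for every large $n$, each $k$-uniform hypergraph $H$ on $[n]$ has a polymatroid $f_H$, where $f_H(S)$ depends on $H$ only through the edges inside $S$. Suppose there are constants $b_-<\rho b_+$ such that:*

- *every edge-free set of size at most $B$ has value at most $b_-$;*
- *for a fraction of $[n]^B$ bounded away from zero, the tuple has value at least $b_+$ whenever it is a clique.*

*Then Lemma 5 applies for some $M$, with $A$ uniform on $[n]^M$.*

*Proof.* Include each edge independently with a small constant probability $\zeta$. Condition 1 holds with $C_0=M^k$. Condition 2 holds with $b_0=b_-+B2^B\zeta$.

Split $A$ into $\lfloor M/B\rfloor$ tuples of length $B$. For fixed $M$, all entries are distinct with probability tending to 1. In that case the tuples are cliques independently, each with probability $\zeta^{\binom Bk}$. For a large constant $M$ and all large $n$, the expected optimum is therefore at least $(1-\zeta)b_+$. Condition 3 follows for small $\zeta$. □

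*Proof of Theorem 3(a).* Regard $H$ as a set of vertices. Apply Lemma 6 to $f_H(S)=|S\cap H|$, with $b_-=0$ and $b_+=B$. □

*Proof of Theorem 3(b).* The example of [14] plants one valuable set. We must plant arbitrarily overlapping ones, and use Shearer's independence polynomial [18] for this purpose. For a graph $H$, let
$$P(S)=\sum_{I\subseteq S,\ I\text{ edge-free}}(-1/B)^{|I|}.$$
Call $S$ *positive* if $P>0$ on all its subsets. Let $\tilde P=P$ on positive sets and $\tilde P=0$ elsewhere. We claim that $f_H=B(1-\tilde P)$ is a polymatroid.

Write $N_a$ for the neighborhood of $a$. For $a\notin S$,
$$P(S+a)=P(S)-P(S\setminus N_a)/B,\tag{5}$$
so $\tilde P$ is nonincreasing. For positive $S$ and distinct $a,b\notin S$,
$$P(S+a)+P(S+b)\le P(S)+P(S+a+b).\tag{6}$$
Indeed, the difference between the two sides is 0 if $ab$ is an edge, and $P(S\setminus(N_a\cup N_b))/B^2$ otherwise.

Put $r_a(S)=P(S+a)/P(S)$. We need the known fact [19] that
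$$r_a(S)\le r_a(S')\quad\text{if }S'\subseteq S\text{ and }S+a\text{ is positive}.\tag{7}$$
To prove it, induct on $|S|$. Adding the elements of $S\cap N_a$ one at a time writes $P(S)/P(S\setminus N_a)$ as a product of ratios $r_v(\cdot)\in(0,1]$. Discard the factors with $v\notin S'$, and apply the induction hypothesis to intersect the remaining arguments with $S'$. The product is then at most $P(S')/P(S'\setminus N_a)$, and (5) gives (7).

It remains to verify (6) for $\tilde P$ and arbitrary $S$. If $S+a$ or $S+b$ is not positive, it follows from monotonicity. If $S+a+b$ is positive, it is (6) itself. In the remaining case, $P(S'+a+b)\le0$ for some $S'\subseteq S$. Then (6) gives $r_a(S')+r_b(S')\le1$. By (7), $r_a(S)+r_b(S)\le1$, which is the required inequality.

Singletons have value 1, and a $B$-clique has value $B$. An edge-free set $S$ has value $B(1-(1-1/B)^{|S|})$. Lemma 6 applies. □

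*Proof of Theorem 3(c).* We smooth the corner of $\min\{|S|,2k\}$ over a window of width about $\sqrt k$, and let the amount of smoothing depend on $H$. Set
$$\delta=(2k)^{-1/2},\qquad\theta=1-\delta,\qquad\sigma=\delta/8,\qquad e_j=\theta^{|j-2k|}.$$
Let $\operatorname{cl}(S)$ be the size of the largest clique in $S$, capped at $2k$. Define
$$c(S)=\sigma(6k-\operatorname{cl}(S)),\qquad f(S)=\min\{|S|,2k\}-c(S)e_{|S|}.$$
Adding an element lowers $c$ by an amount between 0 and $\sigma$. Moreover, $c(S)\delta\le3/8$ and $c(S)\delta^2\ge2\sigma$.

We first check submodularity. For distinct $a,b\notin S$ and $j=|S|+1$, the second difference of $c(\cdot)e_{|\cdot|}$ is
$$c(S+a+b)e_{j+1}-[c(S+a)+c(S+b)]e_j+c(S)e_{j-1}\ \ge\ c(S)(e_{j+1}-2e_j+e_{j-1})-2\sigma e_{j+1}.$$
If $j\ne2k$, this is at least $(e_j/\theta)(c(S)\delta^2-2\sigma)\ge0$. If $j=2k$, it is at least $-2c(S)\delta-2\sigma\ge-1$. The corresponding second differences of $\min\{|\cdot|,2k\}$ are $0$ and $-1$. Hence $f$ is submodular.

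Marginal values are nonnegative when $|S|\ge2k$, and at least $1-c(S)\delta>0$ otherwise. They are at most 1 at $S=\emptyset$, because $c(\{a\})\ge(6k-1)\sigma\ge\theta c(\emptyset)$. Thus $f-f(\emptyset)$ is a polymatroid.

A clique of size $2k$ has value $2k-4k\sigma$. An edge-free set has $c(S)\ge5k\sigma$. Using $\theta^i\ge1-\delta i$ and $k\sigma\delta=1/16$, its value satisfies
$$f(S)\le\min\{|S|,2k\}+\tfrac5{16}\big||S|-2k\big|-5k\sigma\le\frac{|S|+2k}2-5k\sigma.\tag{8}$$

Let $m=\lfloor B/(2k)\rfloor\ge B/(4k)$ and $r=B-2km$. Split $[n]$ into nearly equal parts $V_0,\dots,V_m$, and put
$$f_H(S)=\min\{|S\cap V_0|,r\}+\sum_{l=1}^m\big[f(S\cap V_l)-f(\emptyset)\big].$$
A constant fraction of $B$-tuples have $r$ distinct elements in $V_0$ and $2k$ in every other part. If such a tuple is a clique, its value is
$$b_+=B-4km\sigma-mf(\emptyset).$$
We have $b_+\le B$, since singletons have value at most 1. By (8) and $\min\{a,r\}\le(a+r)/2$, every edge-free set of size at most $B$ has value at most $b_-=b_+-km\sigma$. Therefore
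$$\frac{b_-}{b_+}\le1-\frac\sigma4=1-\frac1{32\sqrt{2k}}<1-\frac1{46\sqrt k}\le\rho,$$
and Lemma 6 applies. □

*Proof of Theorem 3(d).* We adapt the idea of Balcan and Harvey [20] of assigning low rank to many nearly disjoint sets. Let $b=\lceil\rho B\rceil-1$, so that $k-1=2b-B$.

Take a maximal family $\mathcal E$ of $M$-subsets of $[n]$ whose pairwise intersections have size less than $k$. Maximality gives
$$|\mathcal E|\ge\binom nM\Big/\Big[\binom Mk\binom{n-k}{M-k}\Big]=\Omega(n^k).$$
For each $A\in\mathcal E$, independently choose a uniform $B$-subset $\beta_A\subseteq A$, and put $C_A=A\setminus\beta_A$. Define
$$f_\beta(S)=\min\Big\{|S|,\ B,\ \min_{A\in\mathcal E}\big(b+|S\setminus C_A|\big)\Big\}.$$
This function is monotone, vanishes at $\emptyset$, and is at most 1 on singletons. To show that $f_\beta(S\cap S')+f_\beta(S\cup S')\le f_\beta(S)+f_\beta(S')$, consider the terms attaining the minima at $S$ and $S'$.

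- If one term is $B$, bound the union by $B$ and the intersection by monotonicity.
- If the terms coincide, use their modularity.
- If they are $|S|$ and $b+|S'\setminus C_A|$, bound the intersection by its size and the union by the term for $A$.
- If they belong to distinct $A$ and $A'$, bound the union by $B$ and use $|S\cap S'|\le(2b-B)+|S\setminus C_A|+|S'\setminus C_{A'}|$.

Let the arrival set $A$ be uniform on $\mathcal E$. For $S\subseteq A$ and $A'\ne A$, the term for $A'$ is at least $b+|S|-(2b-B)\ge|S|$. Thus $f_\beta(S)$ depends only on $\beta_A$, which gives condition 1 of Lemma 5.

Every fixed $S\subseteq A$ with $|S|\le B$ has expected value at most $b+B^2/M$, whereas $f_\beta(\beta_A)=B$. Since $b<\rho B$, conditions 2 and 3 hold for large $M$. □
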